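# Barzilai–Borwein Steps in Big Batch SGD: A Sharp Noise Threshold and the Role of Nondecreasing Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

Big batch SGD keeps the gradient noise below a fraction $\theta$ of the gradient, with the aim of making automated stepsize rules usable. We ask how small $\theta$ must be for the Barzilai–Borwein (BB) rule to work without a line search. For quadratic losses with condition number $\kappa$ and sub-Gaussian data, the answer is $\theta\asymp\kappa^{-1/2}$. The method converges linearly when $\kappa\theta^2$ is below a constant. For every fixed value $\kappa\theta^2>2$ and small $\theta$, there are Gaussian problems on which it is exponentially unstable. The instability depends on the batch being allowed to shrink: if batch sizes never decrease, then $\theta\asymp(\log\kappa)^{-1/2}$ suffices for linear convergence. Monotonicity therefore reduces the oversampling that BB steps require from a factor of order $\kappa$ to a factor of order at most $\log\kappa$. The convergence bounds do not depend on the dimension.

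## 1 Introduction

We study the stochastic quadratic problem

$$\min_{x\in\mathbb R^d}\ \ell(x):=\mathbb E_z f(x;z),\qquad f(x;z)=\tfrac12(x-z)^TH(x-z),\tag{1}$$

where $H$ is symmetric positive definite and the minimizer is $x^\star=\mathbb Ez$. At iteration $t$, big batch SGD (De et al., 2017) averages $K_t$ sample gradients into an estimate $g_t$ of $h_t=\nabla\ell(x_t)$. The batch must satisfy the *norm condition*

$$\mathbb E_t\|g_t-h_t\|^2\le\theta^2\,\mathbb E_t\|g_t\|^2,\tag{2}$$

where $\theta\in(0,1)$ and $\mathbb E_t$ conditions on the past. With a suitable fixed stepsize, any such $\theta$ gives linear convergence, whatever the conditioning.

To avoid tuning the stepsize, De et al. use the isotropic case of (1) to derive a damped version of the rule of Barzilai and Borwein (1988). On problem (1), the iteration they analyze is

$$x_{t+1}=x_t-\alpha_tg_t,\qquad \alpha_{t+1}=(1-\theta^2)\,\frac{\|g_t\|^2}{g_t^THg_t}.\tag{3}$$

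Their sufficient condition for convergence forces the condition number below $\sqrt2$, however small $\theta$ is. For other problems they add a line search. With exact gradients, however, BB steps converge on every strongly convex quadratic. So how big must a batch be before BB steps can be trusted?

The answer turns on a detail of their paper. Its analysis allows any batch sizes satisfying (2), while its listed algorithms only ever increase the batch. These two conventions lead to very different requirements.

- The norm condition guarantees linear convergence when $\theta\lesssim\kappa^{-1/2}$ (Theorem 1).
- This order is sharp. For $\kappa\theta^2>2$ and small $\theta$, iteration (3) with the smallest permitted batches can amplify the initial error by an arbitrarily large factor (Theorem 2).
- With nondecreasing batch sizes, $\theta\lesssim(\log\kappa)^{-1/2}$ is enough (Theorem 3).

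At a given tolerance, forbidding the batch to shrink thus extends the range of safe condition numbers from $\Theta(\theta^{-2})$ to $\exp(\Omega(\theta^{-2}))$.

### 1.1 Related work

The norm condition was used for sample size selection by Byrd et al. (2012). Tan et al. (2016) proved convergence of SVRG with a BB stepsize that is computed from full gradients and divided by the epoch length. Iteration (3) has no such reduction, and its steps can exceed the stability limit of gradient descent by a factor of order $\kappa$.

For exact gradients on quadratics, Raydan (1993) proved convergence of the BB method, and Dai and Liao (2002) proved an R-linear rate. Li and Sun (2021) obtained the factor $1-1/\kappa$, with a prefactor that can be exponential in the dimension. Yang and Yuan (2026a) determined the sharp asymptotic rate. Our Lemma 2 borrows a basic observation from this literature: a long BB step shows that the preceding gradient was concentrated on small eigenvalues. The restriction to quadratics is natural, since the exact BB method can cycle on other strongly convex functions (Burdakov et al., 2019).

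Yang and Yuan (2026b) give a Lyapunov function for exact BB steps, built from the two extreme spectral components of the gradient. To absorb noise we need one that controls the whole error, so we use a quadratic form that depends on the stepsize. Stepsize-dependent potentials also appear in Malitsky and Mishchenko (2020), whose method restricts how fast the stepsize can grow.

Noise amplification by prescribed long-step schedules is studied by Agarwal et al. (2021) and in the preprint *The Sample Cost of Long Gradient Steps* (arXiv:2612.50733). The latter shows in an example that state-dependent noise can transfer error from a stiff direction to a flat one. The same transfer drives Theorem 2, where the stepsizes also react to the noise. To our knowledge, neither the noise threshold for BB steps nor its dependence on batch monotonicity has been determined before.

## 2 Big Batch SGD with BB Stepsizes

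### 2.1 Preliminaries and motivation

Write $\Delta_t=\ell(x_t)-\ell(x^\star)$ and

$$\mu=\lambda_{\min}(H),\qquad L=\frac{\lambda_{\max}(H)}{1-\theta^2},\qquad\kappa=\frac L\mu,\qquad\eta^2=\frac{\theta^2}{1-\theta^2}.$$

The stepsizes in (3) lie in $[1/L,1/\mu]$, and $\kappa$ is the condition number of $H$ up to the factor $1-\theta^2$.

The error in one sample gradient is $\xi=H(x^\star-z)$. Let $\Sigma$ be its covariance. The batch error $e_t=g_t-h_t$ is the mean of $K_t$ fresh independent copies of $\xi$, so (2) is equivalent to

$$\frac{\operatorname{Tr}\Sigma}{K_t}\le\eta^2\|h_t\|^2.\tag{4}$$

**Assumption 1.** There is $S\ge1$ such that $\mathbb E\exp\langle w,\xi\rangle\le\exp(S^2w^T\Sigma w/2)$ for all $w\in\mathbb R^d$.

Gaussian data satisfy this with $S=1$, for any covariance. We assume no relation between $\Sigma$ and $H$.

The difficulty is that BB steps do not decrease the loss monotonically. Long steps produce large temporary spikes in the stiff directions. During a spike, (4) permits proportionally large noise in *every* direction, and noise that lands in a flat direction remains after the spike has gone.

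### 2.2 A template for BB stepsizes

Our convergence results apply to any iteration $x_{t+1}=x_t-\alpha_tg_t$ with the following properties.

1. Both $K_t$ and $\alpha_t$ are determined before batch $t$ is drawn.
2. The batch size satisfies (4).
3. The stepsizes satisfy

$$\frac1L\le\alpha_t\le\frac1\mu,\qquad\alpha_{t+1}\,g_t^THg_t\le\|g_t\|^2.\tag{5}$$

Given $\alpha_0\in[1/L,1/\mu]$, this covers (3), both undamped BB rules, and rules that switch among them. The quotient in (3) can be computed without knowing $H$, because the gradients of any one batch at $x_{t+1}$ and $x_t$ differ by $-\alpha_tHg_t$. If some $h_t$ vanishes, we stop and regard all later iterates as $x^\star$, with zero noise.

## 3 Convergence Analysis

Translate so that $x^\star=0$, and define

$$\Phi(x,\alpha)=x^TH^{-1}x+\tfrac76\big(\alpha^2x^THx-\alpha\|x\|^2\big),\qquad G(x,\alpha)=\alpha\|x\|^2+\alpha^2x^THx.$$

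The next lemma shows that, apart from noise terms, $\Phi$ decreases at every step, including the steps that create a spike. All proofs are in the Supplementary Material.

**Lemma 1.** *Let $x\ne0$, $\alpha\in[1/L,1/\mu]$ and $\Delta=\frac12x^THx$. Then*

$$\frac{\Delta}{L^2}\le\Phi(x,\alpha)\le\frac{5\Delta}{\mu^2},\qquad\Phi(x,\alpha)\le\frac{7\kappa}6\,G(x,\alpha).\tag{6}$$

*For any vector $e$, put $g=Hx+e$ and $\varepsilon=\|e\|/\|Hx\|$. If $0<b\le1/\mu$ and $b\,g^THg\le\|g\|^2$, then*

$$\Phi(x-\alpha g,b)\le\Phi(x,\alpha)-\Big(\tfrac16-2\kappa\varepsilon^2-264\kappa^2\varepsilon^2\mathbf 1_{\{\varepsilon>1/7\}}\Big)G(x,\alpha)-2\alpha\langle H^{-1}x-\alpha x,e\rangle.\tag{7}$$

The next stepsize $b$ depends on the noise, but it does not appear on the right of (7). The last term therefore has conditional mean zero, and we obtain a convergence rate.

**Theorem 1.** *Suppose Assumption 1 holds and $\kappa S^2\eta^2\le1/2000$. Then every method following the template satisfies*

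$$\mathbb E\Delta_t\le5\kappa^2\Big(1-\frac1{14\kappa}\Big)^t\Delta_0.$$

*Without Assumption 1, the same bound holds for all data of finite variance provided $\kappa\eta\le1/57$.*

Under Assumption 1, this asks for batches about $\kappa$ times larger than a fixed stepsize needs. We next show that the factor cannot be avoided, even for Gaussian data.

**Theorem 2.** *Fix $M>2$ and $1<\Gamma<M/2$. For every sufficiently small $\theta$ and every $q\in(0,1)$, there is a problem (1) with Gaussian data and $\kappa=M/\theta^2$ that has the following property. Run (3) with $\alpha_0=1/\lambda_{\max}(H)$, always using the smallest batch that satisfies (2). For every $N\ge1$, there are starting points $x_0\neq x^\star$ arbitrarily close to $x^\star$ for which*

$$\Pr\big(\Delta_{6N}\ge\tfrac12\Gamma^N\Delta_0\big)\ge q^N.$$

Taking $q>1/\Gamma$ gives a single problem, in a fixed finite dimension, on which no bound $\mathbb E\Delta_t\le C\Delta_0$ holds for all $t$ and $x_0$. Taking $q$ close to one makes any prescribed amplification occur with high probability. The starting point depends on $N$ because the noise stops growing once the batch size reaches one.

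For Gaussian data, the largest $\kappa$ up to which (2) guarantees stability therefore lies between

$$\frac{1-\theta^2}{2000\,\theta^2}\qquad\text{and}\qquad\frac{2+o(1)}{\theta^2}\qquad(\theta\to0).$$

## 4 Nondecreasing Batch Sizes

In the example behind Theorem 2, the batch shrinks during each spike. Suppose instead that $K_0\le K_1\le\cdots$. Then (4) improves to

$$\frac{\operatorname{Tr}\Sigma}{K_t}\le\eta^2m_t^2,\qquad m_t:=\min_{s\le t}\|h_s\|,\tag{8}$$

and a spike can no longer increase the noise. Lemma 1 then controls the error only up to a power of $\kappa$ times $m_t$, which is too weak to make $m_t$ decrease. The following deterministic lemma shows that the gradient also returns regularly to the noise level, with no loss of a power of $\kappa$.

Let $J=\lfloor\log_{6/5}\kappa\rfloor+1$. A subscript $i$ denotes a coordinate in an orthonormal eigenbasis of $H$.

**Lemma 2.** *Suppose the stepsizes satisfy (5), and let the errors $e_s$ be arbitrary. For integers $t\ge0$ and $W\ge1$, put*

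$$T=(J+1)W,\qquad D=\max_{0\le j<J}\|h_{t+jW}\|,\qquad\mathcal E^2=\sum_{i=1}^d\ \max_{t\le s<t+T}e_{s,i}^2.$$

*Then*

$$m_{t+T}\le\sqrt5\,\exp\Big(-\frac{W-1}{2\kappa}\Big)D+10\,\mathcal E.$$

Combining the two lemmas gives our second convergence result.

**Theorem 3.** *Let $W=1+\lceil\kappa\ln(640J\kappa^6)\rceil$ and $T=(J+1)W$, so that $T=O(\kappa\log^2(2\kappa))$. Suppose Assumption 1 holds and*

$$S^2\eta^2\le\frac1{6400\ln(2T)}.$$

*Then every method following the template with nondecreasing batch sizes satisfies*

$$\mathbb E\Delta_t\le16\kappa^6\,2^{-\lfloor t/T\rfloor}\Delta_0\qquad\text{for all }t\ge0.$$

For small $\theta$, the problems of Theorem 2 satisfy this condition. On those problems, with the same tolerance and stepsize rule, taking the running maximum of the required batch sizes turns exponential instability into linear convergence.

### 4.1 Comparison to a fixed stepsize

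Suppose we use the smallest permitted batches and count samples until $\|h_t\|\le\epsilon$. Under either convention, each batch before that time has size at most $\lceil\operatorname{Tr}\Sigma/(\eta^2\epsilon^2)\rceil$. By Markov's inequality, Theorems 1 and 3 both bound the expected number of iterations by $\tilde O(\kappa)$, where $\tilde O$ hides logarithms of $\kappa$ and $\|h_0\|/\epsilon$.

For constant $S$, Theorem 1 thus gives $\tilde O(\kappa+\kappa^2\operatorname{Tr}\Sigma/\epsilon^2)$ samples, and Theorem 3 gives $\tilde O(\kappa+\kappa\operatorname{Tr}\Sigma/\epsilon^2)$. Up to logarithms, the second bound matches the corresponding bound for big batch SGD with a tuned fixed stepsize. The tolerance in Theorem 3 can be set from an upper bound on $\log\kappa$.

## 5 Conclusion

Under the norm condition alone, BB steps on quadratics tolerate relative noise of order $\kappa^{-1/2}$ and no more. Nondecreasing batches raise the tolerance to at least order $(\log\kappa)^{-1/2}$. We do not know whether this last logarithm is necessary, and we have not optimized the constants. Our results concern the population condition (2) and samples with a common Hessian. They do not cover empirical variance tests or sample-dependent Hessians.

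# Supplementary Material

Throughout, $x^\star=0$, $\Phi_t=\Phi(x_t,\alpha_t)$ and $G_t=G(x_t,\alpha_t)$.

## A Proof of Lemma 1

Write $X_j=x^TH^jx$ and $h=Hx$. We have

$$\Phi=x^TH^{-1}w(\alpha H)x,\qquad w(y)=1+\tfrac76(y^2-y),$$

and $G$ has the same form with $y+y^2$ in place of $w(y)$. Every eigenvalue $y$ of $\alpha H$ is at least $1/\kappa$, so

$$\tfrac{17}{24}\le w(y)\le1+\tfrac76y^2\le\tfrac{7\kappa}6(y+y^2).$$

Together with $X_1/L^2\le X_{-1}\le X_1/\mu^2$, $\alpha\le1/\mu$ and $X_1=2\Delta$, this proves (6).

Now let $x_+=x-\alpha g$ and $R=b^2x_+^THx_+-b\|x_+\|^2$. Expanding gives

$$x_+^TH^{-1}x_+=X_{-1}-2\alpha X_0+\alpha^2X_1-2\alpha\langle H^{-1}x-\alpha x,e\rangle+\alpha^2e^TH^{-1}e.$$

Since $e^TH^{-1}e\le\varepsilon^2X_2/\mu\le\kappa\varepsilon^2X_1$, it follows that

$$\Phi(x_+,b)-\Phi(x,\alpha)\le-\tfrac56\alpha X_0-\big(\tfrac16-\kappa\varepsilon^2\big)\alpha^2X_1+\tfrac76R-2\alpha\langle H^{-1}x-\alpha x,e\rangle.\tag{9}$$

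It remains to bound $R$. Note that $b\le\kappa\alpha$.

**Case $\varepsilon\le1/7$.** The terms of $R$ that are quadratic in $g$ sum to $\alpha^2b(b\,g^THg-\|g\|^2)\le0$. Hence

$$R\le b(bX_1-X_0)+2\alpha\big(b\langle x,g\rangle-b^2\langle h,g\rangle\big).\tag{10}$$

From $\|g-h\|=\varepsilon\|h\|$ we get $2\langle h,g\rangle=\|g\|^2+(1-\varepsilon^2)\|h\|^2$. The arithmetic–geometric mean inequality and the bound $\|g\|\le(1+\varepsilon)\|h\|$ give, respectively,

$$\langle h,g\rangle^2\ge(1-\varepsilon^2)X_2\|g\|^2,\qquad\langle h,g\rangle\ge\frac{\|g\|^2}{1+\varepsilon}.$$

By Cauchy–Schwarz, $\langle h,g\rangle^2\le X_1\,g^THg\le X_1\|g\|^2/b$ and $X_1^2\le X_0X_2$. As $g\ne0$, we conclude that

$$b\le\frac{X_1}{(1-\varepsilon^2)X_2}\le\frac{X_0}{(1-\varepsilon^2)X_1}.$$

The first term in (10) is therefore at most $b\varepsilon^2X_0/(1-\varepsilon^2)\le\frac{49}{48}\kappa\varepsilon^2\alpha X_0$. For the second term,

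$$b\langle x,g\rangle-b^2\langle h,g\rangle\le\sqrt{X_0}\,b\|g\|-\frac{b^2\|g\|^2}{1+\varepsilon}\le\frac{1+\varepsilon}4X_0\le\frac27X_0.$$

Thus $\frac76R\le(\frac23+2\kappa\varepsilon^2)\alpha X_0$, and (9) implies (7).

**Case $\varepsilon>1/7$.** Dropping the negative term of $R$,

$$R\le2b^2X_1+2\alpha^2b^2g^THg\le2\kappa^2\alpha^2X_1+2\alpha^2b\|g\|^2.$$

Here $b\|g\|^2\le(1+\varepsilon)^2X_2/\mu\le\kappa(1+\varepsilon)^2X_1$. Using $1<7\varepsilon$ and $1+\varepsilon<8\varepsilon$, we obtain $R\le226\kappa^2\varepsilon^2\alpha^2X_1$. Since $\frac76\cdot226<264$, (9) again implies (7). ∎

## B Proof of Theorem 1

We use a standard fact. If $\mathbb E\exp(sY)\le\exp(s^2v/2)$ for all real $s$, where $v>0$, then

$$\mathbb E\exp\big(Y^2/(4v)\big)\le\sqrt2.\tag{11}$$

To see this, average the hypothesis over $s\sim\mathcal N(0,1/(2v))$. Since $\exp(a)\ge1+a^2/2$ for $a\ge0$, (11) also gives $\mathbb EY^4\le16v^2$.

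Conditionally on the past, $e_{t,i}$ satisfies the hypothesis with $v=S^2\Sigma_{ii}/K_t$. Coordinates with $\Sigma_{ii}=0$ vanish and can be ignored. By Minkowski's inequality and (4),

$$\big(\mathbb E_t\|e_t\|^4\big)^{1/2}\le\sum_i\big(\mathbb E_te_{t,i}^4\big)^{1/2}\le4S^2\eta^2\|h_t\|^2.$$

For $\varepsilon=\|e_t\|/\|h_t\|$ we therefore have

$$\mathbb E_t\varepsilon^2\le\eta^2,\qquad\mathbb E_t\big[\varepsilon^2\mathbf 1_{\{\varepsilon>1/7\}}\big]\le49\,\mathbb E_t\varepsilon^4\le784S^4\eta^4.$$

The two noise terms in the bracket of (7) have total conditional expectation at most

$$\frac2{2000}+\frac{264\cdot784}{2000^2}<\frac1{12}.$$

In the finite variance case, their conditional expectation is at most $266\kappa^2\eta^2\le266/57^2<1/12$.

The last term of (7) has conditional mean zero, because $x_t$ and $\alpha_t$ are determined by the past. Hence

$$\mathbb E_t\Phi_{t+1}\le\Phi_t-\frac{G_t}{12}\le\Big(1-\frac1{14\kappa}\Big)\Phi_t.$$

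Iterating and applying (6) proves the theorem. ∎

## C Proof of Theorem 2

**The problem.** Define $k$ by $k^3=M/\eta^2$, so that $k\to\infty$ as $\theta\to0$. Put

$$c=2M^{2/3},\qquad v=ck^{-5},\qquad u=\eta^2-v\sim Mk^{-3}.$$

In dimension $2n$, with $n$ chosen later, take

$$H=\operatorname{diag}(I_n,k^3I_n),\qquad\xi\sim\mathcal N\big(0,\tfrac1n\operatorname{diag}(uI_n,vI_n)\big),\qquad z=-H^{-1}\xi.$$

Then $\kappa=k^3/(1-\theta^2)=M/\theta^2$. Also $\operatorname{Tr}\Sigma=\eta^2$, so the smallest permitted batch is $K_t=\lceil\|h_t\|^{-2}\rceil$.

Split $h=(h',h'')$ and $e=(e',e'')$ along the two blocks. Write

$$A=\|h'\|^2,\quad B=\|h''\|^2,\quad\rho=B/A,\quad p=k^3\alpha,$$

$$\zeta=\frac{\big(\|e'\|^2,\ \|e''\|^2,\ \langle h',e'\rangle,\ \langle h'',e''\rangle\big)}{A+B}.$$

The gradient evolves by $h_+=(I-\alpha H)h-\alpha He$. Together with (3), this shows that $(A_+/A,\rho_+,\alpha_+)$ is a rational function of $(\rho,\alpha,\zeta)$ that does not depend on $n$.

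We first study the *ideal* dynamics, in which $\zeta=\zeta^\star:=(u,v,0,0)$ at every step. Since $(1-\theta^2)(1+u+v)=1$, these dynamics are

$$\begin{aligned}A_+&=(1-\alpha)^2A+\alpha^2u(A+B),\\B_+&=(1-p)^2B+p^2v(A+B),\\\frac1{\alpha_+}&=\frac{1+k^3\rho}{1+\rho}+u+k^3v.\end{aligned}\tag{12}$$

Note that $u+k^3v=O(k^{-2})$. In particular, $p_+=1+O(1/\rho+k^{-5})$ whenever $\rho\ge1$.

**A cycle of length six.** By homogeneity we may take $A_0=1$. Let $B_0=\gamma k^4$ and $|p_0-1|\le k^{-3}$, where $\gamma$ lies in a fixed compact subset of $(0,\infty)$. Set

$$\beta=\frac2{c\gamma^2},\qquad\chi=\frac\beta{(1+\beta)^2}.$$

Each row of the table is obtained by substituting the preceding state into (12). The entries for $A_t$ and $B_t$ list the two summands of (12) in order. Their explicit terms are correct up to a factor $1+o(1)$ as $k\to\infty$. All estimates are uniform over the initial states just described.

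| $t$ | $A_t$ | $B_t$ | stepsize |
|---|---|---|---|
| 1 | $1+O(k^{-5})$ | $O(k^{-2})+c\gamma k^{-1}$ | $p_1=1+O(k^{-4})$ |
| 2 | $1+O(k^{-9})$ | $O(k^{-9})+ck^{-5}$ | $p_2\sim k/(c\gamma)$ |
| 3 | $1+O(k^{-7})$ | $\frac12\beta k^{-3}+\frac12\beta k^{-3}$ | $\alpha_3=1+O(k^{-2})$ |
| 4 | $O(k^{-4})+Mk^{-3}$ | $\beta k^3+O(k)$ | $\alpha_4\sim1/(1+\beta)$ |
| 5 | $O(k^{-3})+M\chi$ | $\chi k^9+O(k^4)$ | $p_5=1+O(k^{-5})$ |
| 6 | $M\chi+M\chi$ | $O(k^{-1})+c\chi k^4$ | $p_6=1+O(k^{-5})$ |

The long steps $\alpha_3$ and $\alpha_4$ create a spike in the stiff block. The batches drawn at $t=4$ and $t=5$ each add $M\chi$ to the flat block. In the limit,

$$A_6\to2M\chi,\qquad k^{-4}\rho_6\to\gamma^\star:=\frac c{2M}.$$

At $\gamma=\gamma^\star$ we have $\beta=8M^2/c^3=1$, and so $2M\chi=M/2>\Gamma$. Choose $\gamma_-<\gamma^\star<\gamma_+\le2\gamma_-$ such that $2M\chi>\Gamma$ throughout $[\gamma_-,\gamma_+]$. Define the compact set

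$$\mathcal C=\big\{(\rho,\alpha):\ \gamma_-\le k^{-4}\rho\le\gamma_+,\ \ |k^3\alpha-1|\le k^{-3}\big\}.$$

For all large $k$, six ideal steps map $\mathcal C$ into its interior and multiply $A$ by more than $\Gamma$. Fix such a $k$.

**Perturbing the cycle.** Along the ideal trajectories, $A$, $B$ and $g^THg$ are positive, so the update is continuous near them. By compactness there are $\delta>0$ and $C_0\ge1$, independent of $n$, with the following property. If $(\rho_0,\alpha_0)\in\mathcal C$ and $\|\zeta_t-\zeta^\star\|_\infty\le\delta$ for $t=0,\dots,5$, then

$$(\rho_6,\alpha_6)\in\mathcal C,\qquad A_6\ge\Gamma A_0,\qquad\max_{t\le6}\|h_t\|\le C_0\|h_0\|.\tag{13}$$

**The random iteration.** Put $\tau_t=1/(K_t\|h_t\|^2)$, which lies in $[(1+\|h_t\|^2)^{-1},1]$. Given the past, the first two entries of $\zeta_t$ are $\tau_tu$ and $\tau_tv$, each multiplied by an average of $n$ independent squared standard Gaussians. The last two entries are centered Gaussians with variances at most $u/n$ and $v/n$. We can therefore fix $n$ large and $r_0>0$ small so that, whenever $0<\|h_t\|\le r_0$,

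$$\Pr\big(\|\zeta_t-\zeta^\star\|_\infty\le\delta\ \big|\ \text{past}\big)\ge q^{1/6}.$$

Given $N$, choose any $x_0$ with $\rho_0=\gamma^\star k^4$ and $0<\|h_0\|\le r_0C_0^{-N}$. Since $\alpha_0=k^{-3}$, the initial state lies in $\mathcal C$. As long as every $\zeta_t$ so far is within $\delta$ of $\zeta^\star$, (13) keeps $\|h_t\|\le r_0$ up to time $6N$. All $6N$ steps thus have this property with probability at least $q^N$.

On that event, $A_{6N}\ge\Gamma^NA_0$ and $\rho_{6N}\ge\rho_0/2$. Since $\Delta=\frac12A(1+k^{-3}\rho)$, we get $\Delta_{6N}\ge\frac12\Gamma^N\Delta_0$. ∎

## D Proof of Lemma 2

For $j=0,\dots,J$, let $I_j=\{t+jW,\dots,t+(j+1)W-1\}$ and $a_j=\max_{s\in I_j}\alpha_s$. All $a_j$ lie in $[1/L,1/\mu]$, and $(6/5)^J>\kappa$. Hence $a_{j+1}\ge\frac56a_j$ for some $j<J$. Fix this $j$, put $a=\max(a_j,a_{j+1})$, and choose $r$ with $r+1\in I_{j+1}$ and $\alpha_{r+1}=a_{j+1}\ge\frac56a$.

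Let $P$ be the orthogonal projection onto the eigenspaces of $H$ with eigenvalue at most $3/(2a)$. By (5),

$$\frac3{2a}\|(I-P)g_r\|^2\le g_r^THg_r\le\frac6{5a}\|g_r\|^2.$$

So $\|(I-P)g_r\|^2\le\frac45\|g_r\|^2$, that is, $\|g_r\|\le\sqrt5\,\|Pg_r\|$. Since $\|e_r\|\le\mathcal E$,

$$\|h_r\|\le\sqrt5\,\|Ph_r\|+(1+\sqrt5)\,\mathcal E.\tag{14}$$

Now take a coordinate $i$ with eigenvalue $\lambda_i\le3/(2a)$, and put $\bar e_i=\max_{t\le s<t+T}|e_{s,i}|$. For $t+jW\le s<r$, the number $y=\alpha_s\lambda_i$ lies in $[1/\kappa,3/2]$. On this interval,

$$|1-y|\le1-\frac1{2\kappa},\qquad y\le3\big(1-|1-y|\big).$$

From $h_{s+1,i}=(1-y)h_{s,i}-ye_{s,i}$ we get

$$|h_{s+1,i}|-3\bar e_i\le|1-y|\big(|h_{s,i}|-3\bar e_i\big).$$

There are at least $W-1$ such steps, so

$$|h_{r,i}|\le3\bar e_i+\exp\Big(-\frac{W-1}{2\kappa}\Big)|h_{t+jW,i}|.$$

Taking the Euclidean norm over these coordinates gives $\|Ph_r\|\le3\mathcal E+\exp(-\frac{W-1}{2\kappa})D$. Substitute this into (14), and use $1+4\sqrt5<10$ and $m_{t+T}\le\|h_r\|$. ∎

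## E Proof of Theorem 3

Dividing $H$ by $\mu$ and multiplying the stepsizes by $\mu$ changes neither the iterates nor the hypotheses. We may therefore assume $\mu=1$ and $L=\kappa$. Define

$$\Psi_t=m_t^2+\frac{\Phi_t}{4\kappa^3}.$$

We show that $\mathbb E_t\Psi_{t+T}\le\Psi_t/2$.

**Bounding $\Phi$.** Since $\alpha_s\le1$ and $H\succeq I$, we have $G_s\le2\|h_s\|^2$. Bounding the indicator in (7) by one and using (6) and (8) gives

$$\mathbb E_s\Phi_{s+1}\le\Phi_s-\frac{G_s}6+532\kappa^2\,\mathbb E_s\|e_s\|^2\le\Big(1-\frac1{7\kappa}\Big)\Phi_s+532\kappa^2\eta^2m_s^2.$$

The sequence $m_s$ is nonincreasing, and $7\cdot532\,\eta^2\le1$. Summing the geometric series, we obtain for all $s\ge t$

$$\mathbb E_t\Phi_s\le\exp\Big(-\frac{s-t}{7\kappa}\Big)\Phi_t+\kappa^3m_t^2\le4\kappa^3\Psi_t.\tag{15}$$

Because $T\ge2\kappa\ln640>7\kappa\ln4$, the first inequality in (15) yields

$$\frac{\mathbb E_t\Phi_{t+T}}{4\kappa^3}\le\frac{\Psi_t}4.\tag{16}$$

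**Bounding $m$.** By (6), $\|h_s\|^2\le2\kappa\Delta_s\le2\kappa^3\Phi_s$. Bounding the maximum in $D^2$ by a sum and applying (15) gives

$$\mathbb E_tD^2\le8J\kappa^6\Psi_t.$$

Let $v_i=S^2\Sigma_{ii}/K_t$, again ignoring coordinates with $\Sigma_{ii}=0$. For $s\ge t$ we have $K_s\ge K_t$, so (11) and the tower property give $\mathbb E_t\exp(e_{s,i}^2/(4v_i))\le\sqrt2$. By Jensen's inequality,

$$\mathbb E_t\max_{t\le s<t+T}e_{s,i}^2\le4v_i\ln\Big(\sum_{s=t}^{t+T-1}\mathbb E_t\exp\frac{e_{s,i}^2}{4v_i}\Big)\le4v_i\ln(2T).$$

Summing over $i$ and using (8), we get $\mathbb E_t\mathcal E^2\le4S^2\eta^2\ln(2T)\,m_t^2$. Squaring the bound of Lemma 2 now gives

$$\mathbb E_tm_{t+T}^2\le80J\kappa^6\exp\Big(-\frac{W-1}\kappa\Big)\Psi_t+800S^2\eta^2\ln(2T)\,m_t^2\le\frac{\Psi_t}8+\frac{\Psi_t}8,\tag{17}$$

by the choice of $W$ and the hypothesis on $\eta$.

**Combining the bounds.** Adding (16) and (17) gives $\mathbb E_t\Psi_{t+T}\le\Psi_t/2$, and hence $\mathbb E\Psi_{jT}\le2^{-j}\Psi_0$. By (6), $\Psi_0\le2\kappa\Delta_0+\frac54\Delta_0\le4\kappa\Delta_0$. With $j=\lfloor t/T\rfloor$, inequalities (6) and (15) give

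$$\mathbb E\Delta_t\le\kappa^2\,\mathbb E\Phi_t\le4\kappa^5\,\mathbb E\Psi_{jT}\le16\kappa^6\,2^{-j}\Delta_0.\qquad∎$$
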